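# Nearly Eulerian State Spaces Are Nearly as Hard to Explore as Any

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning with action penalties finds a goal in an unknown deterministic state space with $e$ actions and diameter $d$ after $O(ed)$ action executions. In Eulerian state spaces, where one tour executes every action exactly once, $2e$ executions suffice. We ask whether an agent that learns an action model can exploit a state space that is only approximately Eulerian, and prove that in general it cannot. For every $\varepsilon>0$, we construct state spaces that have a tour executing every action at least once and at most a constant number of times, but in which every uninformed algorithm needs $\Omega(ed^{1-\varepsilon})$ executions. This holds for randomized algorithms with unlimited memory and planning time. It follows that the optimal competitive ratio for exploring a directed graph with $n$ states is $n^{1-o(1)}$. For deterministic algorithms, we also show that every fixed relative departure from the Eulerian condition, however small, makes the complexity polynomially larger than linear.

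**Keywords:** action models, balanced graphs, competitive ratio, complexity, Eulerian state spaces, goal-directed exploration, prior knowledge, Q-learning

## 1. Introduction

In a **goal-directed exploration problem**, an agent must reach a goal state, and it learns where an action leads only by executing it. Koenig and Simmons (1996a) proved that zero-initialized Q-learning with action penalties solves this problem in deterministic state spaces with $O(ed)$ action executions. Their wider aims were to tell hard state spaces from easy ones and to understand how much action models and prior knowledge help.

Their matching lower bound uses a state space in which nearly every action sends the agent back to the start. Even an agent with a map needs order $ed$ steps to execute all of these actions. At the other extreme are the **Eulerian** state spaces, in which every set of states is entered by as many actions as leave it. They can be explored in $2e$ steps (Deng and Papadimitriou, 1999), and Koenig and Simmons (1996b) singled them out as easy testbeds. Together, these results suggest that exploration is hard when some region is much easier to enter than to leave, and that a good planning algorithm should be fast otherwise.

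Earlier work measured the distance from the Eulerian case by the **deficiency** $\delta$, the number of actions that one must add to make the state space Eulerian. Deng and Papadimitriou (1999) explored every action in $\delta^{O(\delta)}e$ steps and reported Koutsoupias's lower bound of $\Omega(\delta^2e)$. Albers and Henzinger (2000) improved the upper bound to $\delta^{O(\log\delta)}e$. Fleischer and Trippen (2005) came within a factor $O(\delta^8)$ of the shortest walk that executes every action. The best published lower bound on this **competitive ratio** is $\Omega(\delta)$; see (Baligács, 2026). Instances that force order $\delta^2e$ steps have $\delta=O(\sqrt n)$, because $en$ steps always suffice.

Linear lower bounds on the ratio are known for a different problem, in which the benchmark only has to visit every state and can skip the bad actions (Foerster and Wattenhofer, 2016). The undirected version of that problem has a constant ratio (Baligács, Coester, and Zbysiński, 2026).

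Deficiency adds up local irregularities, so it can be large even if no region is hard to leave. We use instead the **balance** of Ene, Miller, Pachocki, and Sidford (2016), which is the largest ratio between the numbers of actions that cross a cut in its two directions. Constant balance guarantees a tour of length $O(e)$ through all actions. We know of no earlier superlinear lower bound for exploring such state spaces.

We prove that constant balance is compatible with a complexity of $\Omega(ed^{1-\varepsilon})$ for all algorithms. Thus, the guarantee of model-free Q-learning is nearly optimal even among state spaces that an informed agent can sweep in linear time. We then show that, for deterministic algorithms, no bound on the balance other than one guarantees nearly linear complexity.

## 2. Notation and Assumptions

A state space is a finite, strongly connected directed multigraph with a start state and a goal state. It has $n$ states and $e$ edges, called **actions**. Its **diameter** $d$ is the largest distance between two states. This bounds the largest goal distance, which is the parameter used by Koenig and Simmons.

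The agent observes the name of its current state, the actions available there, and whether the state is the goal. An **uninformed** algorithm does not initially know the successor of any action. It may use unlimited memory and computation, and it may know the state space up to a renaming of states and actions. We count its action executions until it first reaches the goal.

We can assume that state names reveal only whether and when a state was visited before. Against randomized algorithms we assign names uniformly at random. Against deterministic ones we assign them in order of first visit.

*Definition.* A state space is **$\beta$-balanced** iff, for every set of states, the number of actions leaving it is at most $\beta$ times the number entering it.

A **circulation** assigns a **load** to each action so that the incoming and outgoing loads are equal at every state. By the circulation theorem of Hoffman (1960), a state space is $\beta$-balanced iff it has a circulation with all loads in $[1,\beta]$. For integer $\beta$, the loads can be chosen to be integers. Euler's theorem then gives a closed walk, or **tour**, that executes every action between one and $\beta$ times. The case $\beta=1$ is the Eulerian case.

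We also use the fact that a weakly connected graph with a positive circulation is strongly connected.

## 3. A General Framework for Lower Bounds

As in the reset state spaces of Koenig and Simmons, each mistake will cost the agent a long trip back. We build components in which the agent makes many mistakes although the tour makes few such trips.

### 3.1. Gadgets

*Definition.* A **gadget** $\Gamma$ is a random, weakly connected, finite multigraph with finitely many outcomes. It has an entrance $\mathrm{in}(\Gamma)$ and two **terminals**, $\mathrm{win}(\Gamma)$ and $\mathrm{loss}(\Gamma)$, which have no actions. Its **size** is its largest possible number of actions.

*Definition.* For a given $\beta$ and positive integers $\lambda,\omega$, a gadget has **type** $(\lambda,\omega)$ iff every outcome admits a flow from the entrance with all loads in $[1,\beta]$ that delivers $\lambda$ to the loss terminal and $\omega$ to the win terminal.

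A **bundle** of size $f$ consists of $f$ parallel, consecutively numbered actions. Unless we say otherwise, each has load one, so the bundle carries flow $f$.

We assemble larger graphs from new states, bundles, and independent copies of gadgets. A bundle may enter a copy only at its entrance and leave it only from a terminal. An **attempt** at a copy is an arrival at its entrance by an action that does not belong to it. A copy is **won** when the agent reaches its win terminal.

### 3.2. Hardness

In the game on a gadget, a player makes **runs**, each starting at the entrance. The player observes what an agent would observe, recognizes the terminals, and remembers everything. A run ends at a terminal, or earlier if the player abandons it. The game ends at the first win or when the player quits.

*Definition.* A gadget is **$H$-hard** iff every randomized strategy satisfies
$$\mathbb E[\text{number of runs}]\ \ge\ H\cdot\Pr[\text{win}].$$

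Allowing the player to quit makes this notion easy to compose. The same device underlies the Gittins index and the grade of Dumitriu, Tetali, and Winkler (2003).

*Definition.* A gadget **resists $h$ runs** iff an adversary, whose answers must remain consistent with some outcome, can prevent a win during the first $h$ runs.

Adversaries for independent copies can act simultaneously, since every combination of outcomes is possible. The next lemma is the corresponding fact for hardness.

**LEMMA 1** *Suppose a graph contains a copy of an $H$-hard gadget, sampled independently of the rest. Stop the agent by any rule that depends only on its observations, its arrivals at the terminals of the copy, and the randomness outside the copy. Count its attempts at the copy until the copy is won or the agent is stopped. The expected count is at least $H$ times the probability that the copy is won by then.*

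*Proof.* A player of the gadget game can sample the rest of the graph and simulate the agent. The player starts a run whenever the agent makes an attempt, and quits when the agent is stopped. ∎

We also need a bound on the cost of finding one special copy among several.

**LEMMA 2** *Let $t^*$ be uniform on $\{1,\dots,B\}$ and independent of a random list of distinct elements of this set. Let $X$ be the position of $t^*$ in the list if it occurs there, and the length of the list otherwise. Then $\mathbb E[X]\ge \frac B2\Pr[t^*\text{ occurs}]$.*

*Proof.* Condition on a list of length $N\le B$. The probability is $N/B$, and the expectation is
$$\frac{N(N+1)/2+(B-N)N}{B}\ \ge\ \frac N2.\qquad∎$$

### 3.3. From Gadgets to State Spaces

**LEMMA 3** *Let $\Gamma$ have type $(\lambda,\omega)$ and size at most $m$. For integers $q,\ell\ge1$, put $z=m+(\ell+2)(\lambda+\omega)$. There is a random $\beta$-balanced state space with at most $qz$ actions and diameter at most $2z$ such that:*

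*(a) If $\Gamma$ is $H$-hard with $H\ge4$, every uninformed algorithm needs at least $qH\ell/4$ executions in expectation.*

*(b) If $\Gamma$ resists $h$ runs, every deterministic uninformed algorithm needs at least $qh\ell$ executions in some outcome.*

*Proof.* Attach $q$ arms to the start state. In each arm, a bundle of size $\lambda+\omega$ leads from the start to a copy of $\Gamma$. Bundles of sizes $\lambda$ and $\omega$ lead from its loss and win terminals to a new state. From there, a corridor of $\ell$ consecutive bundles, each of size $\lambda+\omega$, returns to the start. The goal is the win terminal of a uniformly random arm.

Each arm has at most $z$ actions and carries a circulation with loads in $[1,\beta]$. Together with the start, it is therefore strongly connected and has at most $z$ states. This proves the claims about size, balance, and diameter. The agent must traverse a corridor between any two attempts.

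For (a), we may assume that the agent reaches the goal with probability one. List the arms in the order in which it would win them if no state were a goal. The real execution agrees with this one until the goal is reached. By Lemma 2, the agent wins at least $q/2$ arms in expectation. By Lemma 1, it makes at least $qH/2$ attempts in expectation. Its expected cost is at least $(qH/2-1)\ell\ge qH\ell/4$.

For (b), use an adversary in each arm and place the goal in the last arm to be won. Each arm then receives at least $h$ failed attempts before the goal is reached. ∎

**LEMMA 4** *Let $C,\mu>1$ and $c>0$ be constants. Suppose that, for every $j\ge0$, Lemma 3 can be applied with $z\le C\mu^j$ and yields a bound of at least $q\mu^{(1+c)j}$. Then, for all $e\ge d\ge2C$, it yields a bound of $\Omega(ed^c)$ with at most $e$ actions and diameter at most $d$.*

*Proof.* Take the largest $j$ with $2C\mu^j\le d$ and put $q=\lfloor e/(C\mu^j)\rfloor$. Then $q\mu^j\ge e/(2C)$ and $\mu^j>d/(2C\mu)$. ∎

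The width of the corridor is determined by the flow, while the number of trips through it is determined by the hardness. We therefore need gadgets whose hardness is close to their size and far larger than their flow.

## 4. State Spaces of Constant Balance

Every action that misleads the agent must also be executed by the tour. The tour thus needs a shortcut back from these mistakes, and the agent must not find the shortcut too soon. We hide it behind a smaller gadget, which we call a **recycler**.

The agent will pass through several stages. In each it has to identify one true branch among many decoys, and the recycler of that stage returns flow to the decoys. The agent pays for each stage separately, whereas one portion of flow can pass through all of the recyclers in turn. Each level of the construction multiplies the hardness by a large constant and only doubles the flow.

### 4.1. The Construction

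Fix an integer $r\ge4$ and put
$$g=2^{r-3},\quad k=4g,\quad b=8g^r,\quad \sigma=2^{r+2},\quad \beta=2^{2r^2},\quad \lambda_j=b\,2^j.$$
Note that $2k=2^r$ and $b>\sigma$. We construct gadgets $\Gamma_j$ of type $(\lambda_j,b\lambda_j)$.

For $0\le j\le r$, the entrance of $\Gamma_j$ has $b+1$ bundles of size $2^j$. A uniformly random one leads to the win terminal, and the others lead to the loss terminal.

For $j\ge r$, we construct $\Gamma_{j+1}$ from $\Gamma_j$ and $\Gamma_{j-r}$. Abbreviate
$$a=\lambda_{j-r},\qquad \lambda=\lambda_j=2ka,\qquad \varphi=\sigma(b+1)a-a,$$
$$f_i=(2b+1)\lambda+2(k+1-i)a\qquad(1\le i\le k+1).$$
Then $\varphi\ge4b\lambda\ge(2b+2)\lambda=f_1\ge f_i$. All bundle sizes below are therefore nonnegative integers.

**Guards.** A guard $\Delta$ carries much more flow to its win terminal than $\Gamma_{j-r}$ does, without losing more. It consists of a new entrance, two new terminals, and two independent copies $T$ and $P$ of $\Gamma_{j-r}$. In $T$, every action is replaced by $\sigma$ parallel actions. This multiplies the size and type by $\sigma$ and leaves the hardness unchanged. The bundles are as follows.

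| From | To | Size |
|---|---|---|
| $\mathrm{in}(\Delta)$ | $\mathrm{in}(T)$ | $\sigma(b+1)a$ |
| $\mathrm{win}(T)$ | $\mathrm{win}(\Delta)$ | $\sigma ba$ |
| $\mathrm{loss}(T)$ | $\mathrm{in}(P)$ | $\sigma a$ |
| $\mathrm{win}(P)$ | $\mathrm{in}(P)$ | $(b+1-\sigma)a$ |
| $\mathrm{win}(P)$ | $\mathrm{win}(\Delta)$ | $(\sigma-1)a$ |
| $\mathrm{loss}(P)$ | $\mathrm{loss}(\Delta)$ | $a$ |

**Stages.** The gadget $\Gamma_{j+1}$ has new states $u_1,\dots,u_{k+1}$ and $c_0,\dots,c_k$, and a new win terminal. Its entrance is $u_1$ and its loss terminal is $c_0$.

For $1\le i\le k$, stage $i$ consists of $u_i$, $c_i$, a recycler $R_i$ that is a copy of $\Gamma_j$, and $b+1$ guards. One guard, chosen uniformly and independently of everything else, is the **true guard** $\Delta_i^*$. The other $b$ are **decoys**. The bundles of stage $i$ are as follows.

| From | To | Size | For |
|---|---|---|---|
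| $u_i$ | $\mathrm{in}(\Delta)$ | $a/b$ | each guard $\Delta$ |
| $\mathrm{loss}(\Delta)$ | $c_i$ | $a$ | each guard $\Delta$ |
| $\mathrm{win}(\Delta)$ | $\mathrm{in}(\Delta)$ | $\varphi$ | each decoy $\Delta$ |
| $\mathrm{win}(\Delta_i^*)$ | $\mathrm{in}(\Delta_i^*)$ | $\varphi-f_{i+1}$ | |
| $\mathrm{win}(\Delta_i^*)$ | $u_{i+1}$ | $f_{i+1}$ | |
| $c_i$ | $c_0$ | $2a$ | |
| $c_i$ | $\mathrm{in}(R_i)$ | $\lambda+(b-1)a$ | |
| $\mathrm{win}(R_i)$ | $\mathrm{in}(\Delta)$ | $a-a/b$ | each decoy $\Delta$ |
| $\mathrm{win}(R_i)$ | $\mathrm{in}(R_i)$ | $b\lambda-(b-1)a$ | |
| $\mathrm{loss}(R_i)$ | $c_{i-1}$ | $\lambda$ | |

Finally, $u_{k+1}$ has a bundle of size $2b\lambda$ to the win terminal and a bundle of size $\lambda$ to $c_k$.

The bundles at $u_i$ are listed in a fixed order. Thus, the choice of the true guard affects only the actions at the win terminals of $R_i$ and of the guards of stage $i$. Every random choice in the construction selects one of several interchangeable parts, so all outcomes are the same up to renaming.

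### 4.2. Complexity Analysis

We first verify the flow, then bound the size, and finally prove hardness.

**LEMMA 5** *$\Gamma_j$ has type $(\lambda_j,b\lambda_j)$.*

*Proof.* For $j\le r$, give load $b^2\le\beta$ to the winning actions and load one to the others.

For the inductive step, consider first a guard. The entrance of $T$ receives the required flow $\sigma(b+1)a$, and its terminals send out $\sigma ba$ and $\sigma a$. The entrance of $P$ receives $\sigma a+(b+1-\sigma)a=(b+1)a$, and its terminals send out $ba$ and $a$. Hence a guard has type $(a,\varphi)$.

In stage $i$, send flow $f_i-a$ through the bundle from $u_i$ to the true guard. All other new actions have load one. We check conservation.

- The state $u_i$ sends out $(f_i-a)+b(a/b)=f_i$, which it receives if $i>1$. The state $u_{k+1}$ receives and sends $(2b+1)\lambda$.
- The entrance of the true guard receives $(f_i-a)+(\varphi-f_{i+1})=a+\varphi$. The entrance of a decoy receives $a/b+(a-a/b)+\varphi=a+\varphi$. The terminals of every guard send out $a$ and $\varphi$.
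- The state $c_i$ receives $(b+1)a+\lambda$ and sends out the same amount.
- The entrance of $R_i$ receives $(b+1)\lambda$. Its loss terminal sends out $\lambda$. Its win terminal sends out $b(a-a/b)+b\lambda-(b-1)a=b\lambda$.

The loss terminal $c_0$ receives $2ka+\lambda=\lambda_{j+1}$, and the win terminal receives $2b\lambda=b\lambda_{j+1}$. The load on an action from $u_i$ to the true guard is at least one and at most
$$\frac{f_1}{a/b}=(2b+2)\,2^r b\ \le\ 2^{r+2}b^2=2^{2r^2-5r+8}\ \le\ \beta.\qquad∎$$

The large loads do not compound across levels, because every copy of a smaller gadget carries exactly the flow prescribed by its type.

**LEMMA 6** *The size $m_j$ of $\Gamma_j$ is at most $M2^{rj}$, where $M$ depends only on $r$.*

*Proof.* The number of new bundles in $\Gamma_{j+1}$, including those of its guards, depends only on $r$. The size of each is $2^j$ times a number that depends only on $r$. We can therefore choose $M\ge b+1$ such that, for $j\ge r$,
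$$m_{j+1}\le k\,m_j+k(b+1)(\sigma+1)\,m_{j-r}+M2^j.$$
The claim holds for $j\le r$. Moreover,
$$(b+1)(\sigma+1)\le4b\sigma=2^{r^2-2r+7}\le2^{r^2-1}.$$
Induction gives $m_{j+1}\le M2^{rj}(k+k/2+1)\le M2^{r(j+1)}$. ∎

**LEMMA 7** *$\Gamma_j$ is $4g^j$-hard.*

*Proof.* For $j\le r$, a run tests at most one bundle. List the bundles that the player would test if all led to the loss terminal. Lemma 2 gives hardness $(b+1)/2\ge4g^j$.

Now let $j\ge r$ and assume the claim up to $j$. In the game on a guard, stop as soon as $T$ or $P$ is won. Until then, each run makes at most one attempt at each of them. By Lemma 1, the probability that either is won is at most $2\,\mathbb E[\text{runs}]/(4g^{j-r})$. Winning the guard requires winning one of them, so a guard is $2g^{j-r}$-hard.

Fix a strategy for $\Gamma_{j+1}$. Call stage $i$ **decided** once its recycler or its true guard has been won. Let $D_i$ be the event that this happens. Let $N_i$ be the number of runs that reach $u_i$ while stage $i$ is undecided.

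No action enters $u_1$. The state $u_{i+1}$ is entered only from $\Delta_i^*$, which is entered only from $u_i$ and from itself. By induction on $i$, a run visits each $u_i$ at most once. While stage $i$ is undecided, neither $u_{i+1}$ nor any later stage has been visited, so stage $i$ can be entered only through $u_i$. Consequently, until the stage is decided, each of the $N_i$ runs makes at most one attempt at $R_i$ and at most one attempt at a guard of the stage that has not yet been won. No other run makes such attempts.

Apply Lemma 1, stopping when stage $i$ is decided. It gives
$$\Pr[R_i\text{ decides the stage}]\le\frac{\mathbb E[N_i]}{4g^j}.\tag{1}$$
Let $X_i$ be the number of guards of the stage that are won up to that time, or during the whole game if the stage is never decided. Summing Lemma 1 over the guards gives
$$\mathbb E[X_i]\le\frac{\mathbb E[N_i]}{2g^{j-r}}.$$

Next, consider the modified graph in which all $b+1$ guards of stage $i$ are wired as decoys, with all other randomness unchanged. List the guards of the stage that the player wins there before winning $R_i$. This list is independent of the choice of the true guard. The real and modified games agree until the true guard or $R_i$ is won. Lemma 2 therefore yields
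$$\Pr[\Delta_i^*\text{ decides the stage}]\le\frac{2\,\mathbb E[X_i]}{b+1}\le\frac{\mathbb E[N_i]}{8g^j}.\tag{2}$$
Adding (1) and (2) shows that $\mathbb E[N_i]\ge2g^j\Pr[D_i]$.

Call a run **wasted at stage $i$** if it is counted by $N_i$ and does not decide the stage. There are $N_i-\mathbf 1_{D_i}$ such runs. They do not reach $u_{i+1}$, so no run is wasted at two stages. A win requires that every stage be decided. Hence
$$\mathbb E[\text{runs}]\ \ge\ \sum_{i=1}^k(2g^j-1)\Pr[D_i]\ \ge\ kg^j\Pr[\text{win}]\ =\ 4g^{j+1}\Pr[\text{win}].\qquad∎$$

We can now state the main result.

**THEOREM 1** *For every $\varepsilon\in(0,1)$ there is an integer $\beta=2^{O(1/\varepsilon^2)}$ with the following property. For all sufficiently large $d$ and all $e\ge d$, there is a $\beta$-balanced state space with at most $e$ actions and diameter at most $d$ in which every uninformed randomized algorithm, under some naming of the states and actions, needs $\Omega(ed^{1-\varepsilon})$ expected action executions to reach the goal. The implied constant depends only on $\varepsilon$.*

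*Proof.* Take $r=\lceil4/\varepsilon\rceil$. Apply Lemma 3(a) to $\Gamma_j$ with $\ell=2^{(r-1)j}$. By Lemmas 5 and 6,
$$z\le M2^{rj}+(\ell+2)(b+1)b\,2^j\le C2^{rj},$$
where $C$ depends only on $r$. By Lemma 7, the expected cost is at least $qg^j\ell=q\,2^{(2r-4)j}$. Lemma 4 applies with $\mu=2^r$ and $c=1-4/r\ge1-\varepsilon$. All outcomes are namings of the same state space, and one of them costs at least the average. ∎

For $d=e$, the lower bound is $\Omega(e^{2-\varepsilon})$, although the state space has a tour of length $O(e)$.

### 4.3. Action Models and Prior Knowledge

Theorem 1 limits the benefit of learning an action model. On state spaces of sufficiently large constant balance, no amount of planning improves on the $O(ed)$ guarantee of Q-learning by more than a factor $O(d^\varepsilon)$. It also determines the exponent of the competitive ratio in the problem of Deng and Papadimitriou.

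**COROLLARY 1** *The optimal competitive ratio for executing every action of an unknown state space is $d^{1-o(1)}$ among state spaces of diameter at most $d$, and $n^{1-o(1)}$ among those with at most $n$ states. This holds for both deterministic and randomized algorithms.*

*Proof.* An algorithm that executes every action visits the goal. In Theorem 1, an informed agent needs at most $\beta e$ steps. The ratio is therefore $\Omega(d^{1-\varepsilon})$ for every $\varepsilon>0$. Taking $e=d=n$ gives the lower bound in terms of $n$, since there are no more states than actions.

For the upper bound, repeatedly execute a nearest unexplored action. Consider a shortest path to any state with an unexplored action. The first such state on this path can be reached by at most $d$ known actions. The total cost is thus at most $(d+1)e$, and the benchmark is at least $e$. Finally, the diameter is less than $n$. ∎

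Prior knowledge can achieve what learned knowledge cannot.

**COROLLARY 2** *In the state spaces of Theorem 1, a constant number of bits of prior knowledge per action, independent of the location of the goal, reduces the complexity from $\Omega(ed^{1-\varepsilon})$ to $O(e)$.*

*Proof.* Label each action with its load in an integer circulation with loads in $[1,\beta]$. The agent treats an action of load $x$ as $x$ parallel actions. The resulting state space is Eulerian and has at most $\beta e$ actions, so it can be explored in $2\beta e$ steps. ∎

## 5. State Spaces Arbitrarily Close to Eulerian

The constant in Theorem 1 is large. One might hope that a balance of, say, $1.001$ still permits nearly linear exploration. We now rule this out for deterministic algorithms.

Fix $\beta>1$ and an integer $p\ge2$ with $(p+2)/(p-1)\le\beta$. Put $K=2p(p+1)$ and $\mu=(2p+1)K+1$. Each level of the next construction multiplies the loss flow by $2p$ and the resistance by $2p+1$.

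**LEMMA 8** *For every $j\ge0$ there is a gadget $\Lambda_j$ of size $O(\mu^j)$ that resists $(2p+1)^j$ runs and has type $(\lambda,\omega)$, where $\lambda=(2p)^j$ and $\lambda/(2p)\le\omega\le\lambda$.*

*Proof.* The entrance of $\Lambda_0$ has one action to each terminal, in random order. This gadget has type $(1,1)$ and resists one run. Given $\Lambda_j$, put $h=(2p+1)^j$ and proceed in three steps.

*Step 1: increasing the winning flow.* For an integer $1\le f\le(p+1)\lambda$, we build a gadget $\Theta(f)$ of type $(\lambda,f)$. Note that $f\le K\omega$. Take $K$ copies of $\Lambda_j$, new states $v_1,\dots,v_{K+1},w$, and a new win terminal. The entrance is $v_1$ and the loss terminal is $v_{K+1}$. For $1\le i\le K$, add bundles

- of size $\lambda+\omega$ from $v_i$ to the entrance of copy $i$;
- of size $(K-i)\omega$ from $v_i$ to $v_{i+1}$;
- of size $\lambda$ from the loss terminal of copy $i$ to $v_{i+1}$;
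- of size $\omega$ from the win terminal of copy $i$ to $w$.

From $w$, add a bundle of size $f$ to the new win terminal and one of size $K\omega-f$ to $v_1$. The flow through $v_i$ is $\lambda+(K-i+1)\omega$, which gives the claimed type. Until some copy is won, each run attempts each copy at most once. Hence $\Theta(f)$ resists $h$ runs.

*Step 2: forming a series.* Let $\Sigma$ consist of the $p$ gadgets
$$\Theta((p+1)\lambda),\ \Theta(p\lambda),\ \dots,\ \Theta(2\lambda).$$
A new entrance leads to the first gadget. Each win terminal leads to the next entrance, and the last one leads to a new win terminal. All loss terminals lead to a new loss terminal. Each bundle has size equal to the flow it must carry, so $\Sigma$ has type $(p\lambda,2\lambda)$. Each of the $p$ gadgets forces $h$ failed attempts, and a run with a failed attempt makes no further attempt. Thus $\Sigma$ resists $ph$ runs.

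*Step 3: adding a decoy.* The entrance of $\Lambda_{j+1}$ has two bundles of size $(p-1)\lambda$, leading to two copies of $\Sigma$. The loss terminal of each copy has a bundle of size $p\lambda$ to $\mathrm{loss}(\Lambda_{j+1})$. A random one of the copies is the decoy, and its win terminal has a bundle of size $2\lambda$ back to its own entrance.

The win terminal of the other, true copy has a bundle of size $2\lambda$ to a final gadget $\Theta(\lambda)$. The win terminal of this gadget has a bundle of size $\lambda$ to $\mathrm{win}(\Lambda_{j+1})$. Its loss terminal has a bundle of size $\lambda$ to the entrance of the decoy.

The decoy receives $(p-1)\lambda+2\lambda+\lambda=(p+2)\lambda$, as required. The true copy receives the same flow if its entering actions have load $(p+2)/(p-1)\le\beta$. Hence $\Lambda_{j+1}$ has type $(2p\lambda,\lambda)$.

The adversary declares the first copy of $\Sigma$ that is won to be the decoy. The player must therefore win both copies before reaching the final gadget, which costs $2ph$ failed runs. The final gadget forces $h$ further failed attempts. These belong to distinct failed runs, because the true copy cannot be reached from the decoy. Thus $\Lambda_{j+1}$ resists $(2p+1)h$ runs.

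The construction uses $\mu-1$ copies of $\Lambda_j$ and $O((2p)^j)$ other actions. The size bound follows by induction. ∎

**THEOREM 2** *For every $\beta>1$ there is a $c>0$ such that, for all sufficiently large $d$ and all $e\ge d$, every deterministic uninformed algorithm needs $\Omega(ed^c)$ action executions in some $\beta$-balanced state space with at most $e$ actions and diameter at most $d$.*

*Proof.* Apply Lemma 3(b) to $\Lambda_j$ with $\ell=\lceil(\mu/(2p))^j\rceil$. Then $z=O(\mu^j)$, and the cost is at least $q\mu^j(1+\frac1{2p})^j$. Lemma 4 applies with $c=\log(1+\frac1{2p})/\log\mu$. ∎

Taking $d=e$ and recalling the Eulerian upper bound gives a dichotomy.

**COROLLARY 3** *For fixed $\beta\ge1$, the deterministic complexity of goal-directed exploration in $\beta$-balanced state spaces is at most $e^{1+o(1)}$ iff $\beta=1$.*

## 6. Extensions

The lower bounds carry over in three directions.

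- *No duplicate actions.* Insert a new state in the middle of every action. This preserves the circulation, changes $e$ and $d$ by constant factors, and makes $e=\Theta(n)$. An algorithm for the new state space can be simulated in the old one, so both theorems remain valid.

- *Non-deterministic state spaces.* Deterministic state spaces are special cases of Markov decision processes and of games against nature. The lower bounds apply to algorithms for either setting.

- *Covering policies.* Choose each action with probability proportional to its load. This stationary policy executes every action with a long-run frequency within a factor $\beta$ of uniform. By Theorem 1, the existence of such a policy does not let an uninformed agent explore quickly.

## 7. Conclusion

We have shown that hard exploration problems do not require regions that are much easier to enter than to leave. Constant balance already permits a complexity of $\Omega(ed^{1-\varepsilon})$, which nearly matches the bound that Koenig and Simmons proved for Q-learning. In these state spaces, the cost comes almost entirely from the agent's ignorance, since an agent with a map can execute every action in linear time. For deterministic algorithms, a polynomial penalty appears as soon as the balance exceeds one.

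We have not determined the exact exponent for any fixed $\beta>1$. Theorem 1 shows that it tends to two as $\beta$ grows, but it may remain below two for each fixed $\beta$. Theorem 2 uses an adaptive adversary, and it remains open whether randomization restores nearly linear complexity when $\beta$ is close to one.
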